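\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{observation}{Observation}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{Gossip without Geography:\\ Averaging at the Hitting Time via Affine Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Narayanan showed that non-convex affine updates can average a geometric random graph with $n^{1+o(1)}$ transmissions, if the sensors know their positions and obey a hierarchy of controllers. We remove both requirements. In our algorithm a sensor stores one number, packets perform random walks, and at most three sensors read or change their values per packet. As is customary, forwarding is treated as instantaneous. On every connected graph, and every strongly connected balanced digraph, the algorithm uses $\thit\, n^{o(1)}$ transmissions for inverse polynomial error and failure probability. Here $\thit$ is the maximum hitting time of the walk, and the sensors are given $n$ and an estimate of a normalized hitting time. Every protocol whose packets are independent, identically distributed random walks needs $\Omega(\thit)$ transmissions to reach error $1/n$. On geometric random graphs whose radius is a large constant times the connectivity threshold, we also determine the subpolynomial factor. Our algorithm uses $n\exp(O(\sqrt{\log n}))$ transmissions, and every such protocol in which boundedly many sensors take part per packet needs $n\exp(\Omega(\sqrt{\log n}))$, even with unlimited memory.
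\end{abstract}

\section{Introduction}

In distributed averaging, each of $n$ sensors starts with a number, and all of them must learn the mean. Gossip algorithms are attractive for this task because they need no organization: sensors wake at random and apply a fixed rule. Their drawback is the energy they spend. The usual test case is the geometric random graph $G(n,r)$, whose vertices are $n$ independent uniform points of the unit square and whose edges join points at distance at most $r=\Theta(\sqrt{\log n/n})$. There, ordinary gossip takes nearly $n^2$ transmissions, while aggregation along a given spanning tree takes $O(n)$. We ask how much of this gap can be closed by sensors that have no positions, no roles and no state besides their current estimates.

\subsection{Related Work}

Boyd et al.\ \cite{BGPS} showed that pairwise averaging between neighbors costs about $n$ times the relaxation time of the random walk. This is $\tilde\Theta(n^2)$ on $G(n,r)$. Three resources have been used to do better.

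The first is {\it location}. Dimakis et al.\ \cite{DSW} route packets to distant partners and obtain $\tilde O(n^{3/2})$. Narayanan \cite{N1} obtains $n^{1+o(1)}$ with affine updates whose coefficients are as large as $\Omega(\sqrt n)$. Such an update creates a large local error, so his algorithm has a hierarchy of sensors that switch local averaging on and off. He asked whether affine combinations can give an efficient algorithm that is fully decentralized, and later applied them to graphs with one sparse cut \cite{N2}. Also using location, B\'en\'ezit et al.\ \cite{BDTV} reach $O(n\log\epsilon^{-1})$ by averaging all the sensors on a route, and Tsianos and Rabbat \cite{TR} give a nearly linear hierarchical scheme.

The second is {\it control state}. The token algorithms of Saligrama and Alanyali \cite{SA} use $\tilde O(n)$ transmissions without locations, and their analysis also involves hitting times. In them a sensor is active or inactive, and partial sums and counts are gathered in a few tokens and then flooded.

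The third is {\it momentum}. With a second register, accelerated gossip \cite{HBM,Even} costs $\tilde O(n^{3/2})$. To our knowledge this was the best bound for pairwise gossip with neither locations nor control state.

Heavy-tailed choices of partner were used for spreading rumors by Kempe, Kleinberg and Demers \cite{KKD}. Independent random long steps were shown to accelerate gradient descent on separable functions by Altschuler and Parrilo \cite{AP}. Our lower bounds adapt two arguments from first-passage percolation. One is the resistance bound of Lyons, Pemantle and Peres \cite{LPP}. The other is the self-bounding inequality of Chatterjee and Dey \cite{CD}, who found the scale $\exp(\Theta(\sqrt{\log n}))$ for critical long-range passage times on lattices.

\subsection{Our Contribution}

We take from \cite{N1} the idea of a very large coefficient, and show that it can be made stable with no control at all. A sensor sends its value on a random walk of heavy-tailed length, and the coefficient of the resulting update is proportional to the mean length of the walk. The errors made by long walks are dispersed by short ones, which are going on anyway. Suppose that the error and the failure probability are inverse polynomial in $n$. In the model of Section~\ref{s:prelim} we prove the following.

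\begin{enumerate}
\item On every strongly connected balanced network the algorithm costs $\thit\,n^{o(1)}$, given $n$ and a constant-factor estimate of the normalized hitting time (Theorem~\ref{t:all}). So the hitting time takes the place of $n$ times the relaxation time. The bound extends to networks that change between packets in a manner fixed in advance.
\item On $G(n,r)$, with a large constant in the radius, it costs $n\exp(O(\sqrt{\log n}))$, and its parameters depend only on $n$ (Theorem~\ref{t:rgg}). This answers the question of \cite{N1}, and does so without the geographic information allowed there.
\item Among protocols whose packets are independent, identically distributed random walks, the first bound is optimal up to $n^{o(1)}$ on every fixed network, for error at most $1/n$ (Theorem~\ref{t:lowall}). If boundedly many sensors take part per packet, the second is optimal up to the constant in the exponent (Theorem~\ref{t:lowrgg}). These lower bounds allow unlimited memory and message size.
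\end{enumerate}

Pairwise convex updates need $\Omega(n^2/\log n)$ transmissions on $G(n,r)$, whatever the law of the walk lengths (Observation~\ref{o:convex}). Our results are asymptotic, and the constants are too large to suggest practical parameters.

\section{Preliminaries}\label{s:prelim}

We use the time model of \cite{DSW,N1}. The sensors have independent Poisson clocks of rate $1$, and a packet completes its journey at the instant it is launched. Each hop is one transmission. Throughout, $n$ is sufficiently large, and $C,c$ are positive constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean.

A {\it network} is a strongly connected digraph on $\{1,\dots,n\}$ with weights $c_{ij}\ge0$ that are {\it balanced}: $d_i:=\sum_jc_{ij}=\sum_jc_{ji}$. The main example is a connected undirected graph with unit weights. Put $\bar d=\frac1n\sum_id_i$ and $(Lf)_i=\sum_jc_{ij}(f_i-f_j)$. Let $X$ be the continuous-time walk that jumps from $i$ to $j$ at rate $c_{ij}$. Its time parameter, which we call {\it duration}, is unrelated to the sensors' clocks. The uniform distribution is stationary for $X$, and from a uniform start a walk of duration $u$ makes $\bar du$ hops on average.

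Let $H$ be the maximum over $a,b$ of the expected duration for $X$ to go from $a$ to $b$. Let $\thit$ be the same maximum for the expected number of hops. By the renewal-reward theorem, the mean number of hops in a round trip is $\bar d$ times its mean duration. Hence
\begin{equation}\label{e:thit}
\thit/2\le \bar dH\le 2\thit .
\end{equation}

For $G(n,r)$ we always take unit weights and $r^2=c_0\log n/n$, with $c_0$ a sufficiently large constant. Statements about $G(n,r)$ hold with high probability (w.h.p.) over the positions, and constants in them may depend on $c_0$. In Appendix~\ref{a:geo} we check that $\bar d=\Theta(\log n)$ and $H=O(n\log n)$.

\subsection{Problem Statement}

Sensor $i$ holds $x_i(t)$ at time $t$, and $\bar x$ is the mean of the initial values. Let $0<\epsilon,\delta\le\frac14$. A protocol {\it succeeds at time $t$} if, for every $x(0)$,
\[
\p\big[\,\|x(t)-\bar x\one\|\le\epsilon\|x(0)-\bar x\one\|\,\big]\ge1-\delta .
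\]
Its {\it cost} is the expected number of transmissions up to that time. Our updates are linear, preserve the sum and fix constant vectors, so in analyzing them we assume $\bar x=0$.

\begin{defn}
A protocol is {\it blind} if each clock tick launches a packet that follows $X$ for a duration $U$, where $U$ has a fixed law and is independent of the walk, and different packets are independent of each other and of the data. The sensors visited by a packet may pool all they know and compute anything. No other communication occurs.

A blind protocol has {\it $s$ stops} if only the sensors $X_{U_1},\dots,X_{U_s}$ take part and the others merely forward. Here $0=U_1\le\dots\le U_s=U$ have a fixed joint law and are independent of the walk.
\end{defn}

In lower bounds we charge only the forward hops, whose expected number by time $t$ is $nt\bar d\,\E U$. Replies along the route are free.

\section{Overview of Algorithm}

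This section is informal. Put $R=H/n$. A walk of mean duration $Rm$ ends at any given sensor with probability at most $1/m+1/n$ (Lemma~\ref{l:res}). Thus it finds a partner among about $m$ sensors or more. If the traffic is to stay bounded, such walks can be launched only at rate about $1/m$. We compensate by giving them a coefficient, or {\it gain}, of about $m$. The expected values then mix at nearly the same speed on every scale, and reach equilibrium in time $n^{o(1)}$.

The difficulty is that the actual values are far from their expectations. In a second moment computation, scale $m$ contributes noise of order $m^{-1}\cdot m^2$, which is overwhelming. In the moment of order $1+\gamma$ it contributes only $m^\gamma$. Meanwhile, spreading an error over $m$ sensors multiplies that moment by $m^{-\gamma}$. We slow scale $m$ down by about $m^{\gamma}$, so that these effects balance, and multiply all gains by a small number $\theta$. Then an error produces, over its whole lifetime, new errors of less than half its own size in this moment. Letting $\gamma$ tend to $0$ slowly makes all the losses subpolynomial.

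\section{Description of the Algorithm}

\subsection{Notation}

The parameters are a number $R\ge H/n$, an integer $\mu$ and a number $\theta$. Put $M=2^\mu$ and $K=\lceil(\log_2n)/\mu\rceil$, so that $n\le M^K$. For each {\it level} $k=0,1,2,\dots$ define a probability, a gain and a stopping rate:
\[
\pi_k=\Big(1-\frac1{8M}\Big)(8M)^{-k},\qquad \alpha_k=\theta M^k,\qquad \lambda_k=\frac1{RM^{k}} .
\]
We use two settings. In the second, $a$ is a sufficiently large constant.
\begin{enumerate}
\item[(I)] For general networks, $\mu=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $\theta=K^{-\mu}$.
\item[(II)] For $G(n,r)$, $\mu=\lceil\sqrt{\log n}\,\rceil$, $\theta=M^{-a}$ and $R=\log^2n$.
\end{enumerate}

\subsection{The Protocol}

A packet performs $Walk(\lambda)$ as follows. At each sensor $v$, including the first, it stops with probability $\lambda/(\lambda+d_v)$. Otherwise it moves to $w$ with probability $c_{vw}/d_v$. When the clock of sensor $i$ ticks, the following steps take place.

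\begin{enumerate}
\item Sensor $i$ draws $k$ with probability $\pi_k$ and sends $(k,x_i)$ on $Walk(\lambda_k)$.
\item The sensor $j$ at which the packet stops computes $z=\alpha_k(x_i-x_j)$, sets $x_j\leftarrow x_j+z$, and sends $(k,z)$ on $Walk(\lambda_{k+1})$.
\item The sensor $m$ at which the packet now stops sets $x_m\leftarrow x_m-z$.
\end{enumerate}

One bit in the packet distinguishes the two legs. With $e_j$ denoting a standard basis vector, the update is
\begin{equation}\label{e:update}
x\leftarrow x+\alpha_k(x_i-x_j)(e_j-e_m).
\end{equation}
We call this the {\it one-way} variant. It is blind with three stops, and needs no addresses, replies or stored routes.

If links are bidirectional and the route is remembered during an exchange, the second leg can instead retrace the first, so that $m=i$. This {\it pairwise} variant has two stops. It is ordinary gossip between $i$ and $j$, with $\frac12$ replaced by $\alpha_k$.

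\section{Analyzing the number of Transmissions}

\begin{theorem}\label{t:all}
On any network with $H\le Rn$, either variant with setting (I) satisfies
\begin{equation}\label{e:decay}
\E\|x(t)\|\le n\,e^{-t/T}\|x(0)\|\qquad(t\ge0)
\end{equation}
with $T=\exp(O(\sqrt{\log n\log\log n}))$. It succeeds at cost at most
\[
n\bar dR\,\exp\big(O(\sqrt{\log n\log\log n})\big)\log\frac1{\epsilon\delta}.
\]
The implied constants are absolute, and $n\bar dR=O(\thit)$ if $R=O(H/n)$. The two displayed bounds also hold if the network is a piecewise constant function of time, fixed in advance, which always has $H\le Rn$ and mean degree at most $\bar d$.
\end{theorem}

\begin{theorem}\label{t:rgg}
On $G(n,r)$, w.h.p., the one-way variant with setting (II) satisfies (\ref{e:decay}) with $T=\exp(O(\sqrt{\log n}))$. It succeeds at cost at most
$n\exp(O(\sqrt{\log n}))\log\frac1{\epsilon\delta}$.
\end{theorem}

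\subsection{The mean dynamics}

$Walk(\lambda)$ is the walk $X$ stopped after an exponential duration of rate $\lambda$. Its endpoint has the doubly stochastic kernel $Q^{(\lambda)}=\lambda(\lambda I+L)^{-1}$. Write $Q_k=Q^{(\lambda_k)}$. By Lemma~\ref{l:res},
\begin{equation}\label{e:spread}
|Q_k(i,j)-1/n|\le M^{-k}.
\end{equation}
Put $w_k=\pi_k\alpha_k=\omega8^{-k}$, where $\omega=(1-\frac1{8M})\theta$.

\begin{observation}\label{o:drift}
In either variant the drift of $x$ is $-Bx$, where $B=\sum_kv_k(I-P_k)$, the numbers $v_k\in[w_k/2,2w_k]$ do not depend on the network, and each $P_k$ is doubly stochastic and satisfies (\ref{e:spread}). In the one-way variant $P_k=Q_k^\top$.
\end{observation}
\begin{proof}
Sum (\ref{e:update}) against its rates. In the pairwise variant this gives $B=\sum_kw_k(2I-Q_k-Q_k^\top)$, so we take $P_k=(Q_k+Q_k^\top)/2$. In the one-way variant it gives $B^\top=\sum_kw_k(I-Q_k)(I-Q_{k+1})$. The resolvent identity reads $(M-1)Q_kQ_{k+1}=MQ_{k+1}-Q_k$, and so
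\[
(I-Q_k)(I-Q_{k+1})=\frac{M(I-Q_k)-(I-Q_{k+1})}{M-1}.
\]
Hence $v_0=\frac M{M-1}w_0$ and $v_k=\frac{M-8}{M-1}w_k$ for $k\ge1$.
\end{proof}

Let $S(s,t)$ carry solutions of $y'=-By$ from time $s$ to time $t$. Take independent auxiliary Poisson processes on $[s,t]$, one of rate $v_k$ for each level $k$. Let $\Pi$ be the time-ordered product of the matrices $P_k$ at their points. Then $S(s,t)=\E\Pi$, since both sides solve the same differential equation. This remains true when the $P_k$ depend on time.

Let $J_{t-s}$ be the highest level that has a point, or $0$ if there are no points. Since $\p[J_u=J]\le e^{-v_{J+1}u}$,
\begin{equation}\label{e:occ}
\int_0^\infty\p[J_u=J]\,du\le 16\cdot8^J/\omega .
\end{equation}
Doubly stochastic matrices preserve sums and do not increase $\|\cdot\|_1$ or $\|\cdot\|_\infty$. Applying (\ref{e:spread}) to a factor of the highest level $J$, we get, for $y\perp\one$,
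\begin{equation}\label{e:Pi}
\|\Pi y\|_\infty\le M^{-J}\|y\|_1,\qquad \|\Pi y\|_1\le\min(1,M^{K-J})\|y\|_1 .
\end{equation}
These bounds are trivial when $J=0$.

We work with the exponent $p=1+\gamma\in(1,2]$, where
\[
M^\gamma=8(1-1/K)\ \text{ in setting (I)},\qquad M^\gamma=2\ \text{ in setting (II)}.
\]
Jensen's inequality and $\|y\|_p^p\le\|y\|_1\|y\|_\infty^\gamma$ give, for $y\perp\one$,
\begin{equation}\label{e:g}
\|S(s,t)y\|_p^p\le g(t-s)\|y\|_1^p,\qquad g(u):=\E\big[M^{-\gamma J_u}\min(1,M^{K-J_u})\big]\le1 .
\end{equation}
By (\ref{e:occ}),
\begin{equation}\label{e:G}
\int_0^\infty g\le\frac{16}\omega\sum_{J\ge0}\Big(\frac8{M^\gamma}\Big)^J\min(1,M^{K-J})\le
\begin{cases}CK/\omega&\text{in (I)},\\ C4^K/\omega&\text{in (II)}.\end{cases}
\end{equation}

\subsection{The fluctuations}

Define $F(t)=\E\|x(t)\|_p^p$ and
\[
a_k=\pi_k\alpha_k^p=\omega\theta^\gamma(M^\gamma/8)^k,\qquad
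V_k(x)=\sum_{i,j}Q_k(i,j)|x_i-x_j|^p\le4\|x\|_p^p .
\]
In both settings $\sum_ka_k<\infty$. Lemma~\ref{l:moment} shows that $F$ is locally bounded and that, for every matrix $\Phi$ with $n$ columns,
\begin{equation}\label{e:volterra}
\E\|\Phi x(t)\|_p^p\le\|\Phi S(0,t)x(0)\|_p^p+2\sum_ka_k\int_0^t b^\Phi_k(s,t)\,\E V_k(x(s))\,ds .
\end{equation}
Here $b_k^\Phi(s,t)=\max_{i,j}\E_m\|\Phi S(s,t)(e_j-e_m)\|_p^p$, and $\E_m$ averages over the last sensor $m$ of a level $k$ packet, given $i$ and $j$. If the network varies, $V_k$ and $\E_m$ refer to the network at time $s$.

Fix $t_0<\infty$, and let $[\,\cdot\,]$ denote either the $L^1$ norm or the supremum norm of a function on $[0,t_0]$. For both norms, convolution with $b\ge0$ multiplies the norm by at most $\int_0^\infty b$. We claim that for both,
\begin{equation}\label{e:claim}
[F]\le\Lambda F(0),\qquad \Lambda:=e^{CK}/\theta .
\end{equation}
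We have $\|x(0)\|_1^p\le n^\gamma F(0)\le8^KF(0)$. In view of (\ref{e:g}) and (\ref{e:G}), it is therefore enough to show that $[F]\le e^{O(K)}[g]\,\|x(0)\|_1^p$.

\medskip\noindent{\bf Setting (I).} Take $\Phi=I$. Then $b_k^\Phi(s,t)\le4g(t-s)$, and $\sum_ka_k=K\omega\theta^\gamma$. So (\ref{e:volterra}) and (\ref{e:G}) give
\[
[F]\le[g]\,\|x(0)\|_1^p+CK^2\theta^\gamma[F].
\]
Since $\mu\gamma\ge5/2$, we have $\theta^\gamma\le K^{-5/2}$. The last term is thus at most $[F]/2$, and (\ref{e:claim}) follows.

\medskip\noindent{\bf Setting (II).} Now $\theta^\gamma=2^{-a}$ is a constant, and we cannot afford the factor $K^2$. We avoid it by showing that an error made at a low level has little effect on higher levels. The network is fixed and undirected, so the $P_k=Q_k$ are symmetric and commute. Define
\[
b_{kl}=\int_0^\infty\max_j\sum_mQ_{k+1}(j,m)\,V_l\big(S(0,u)(e_j-e_m)\big)\,du .
\]

\begin{observation}\label{o:b}
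$b_{kl}\le C4^{\min(k,l)}/\omega$.
\end{observation}
\begin{proof}
Let $y=e_j-e_m$ and $N_l(f)=\sum_{i,i'}Q_l(i,i')|f_i-f_{i'}|$. Suppose that $\Pi$ has highest level $J$. By (\ref{e:Pi}),
\[
V_l(\Pi y)\le(2\|\Pi y\|_\infty)^\gamma N_l(\Pi y)\le4\cdot2^{-J}N_l(\Pi y).
\]
Always $N_l(\Pi y)\le2\|\Pi y\|_1\le4$. If $J\ge1$, then $\Pi=Q_J\Pi'=\Pi'Q_J$ with $\Pi'$ doubly stochastic. For $J\ge l+1$, the first factorization and Lemma~\ref{l:entropy} give
\[
N_l(\Pi y)\le2\max_vN_l(Q_Je_v)\le2\sqrt{2M^{l-J}\ln n}\le8^{l-J}.
\]
For $J\ge k+2$, the second factorization and Lemma~\ref{l:holder} give
\[
\sum_mQ_{k+1}(j,m)N_l(\Pi y)\le2\sum_mQ_{k+1}(j,m)\|Q_Jy\|_1\le C(\log n)^2M^{-c(J-k-1)}\le8^{k-J}.
\]
In both displays we used that $M$ exceeds every fixed power of $\log n$. So the average of $V_l(\Pi y)$ over $m$ is at most $C2^{-J}\min(1,8^{\min(k,l)-J})$. Since $V_l$ is convex, (\ref{e:occ}) yields
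\[
b_{kl}\le\frac C\omega\sum_J4^J\min(1,8^{\min(k,l)-J})\le \frac C\omega4^{\min(k,l)} .
\]
\end{proof}

Each $V_l(x)$ has the form $\|\Phi x\|_p^p$. Put $f_l=[\E V_l(x(\cdot))]$, which is at most $4[F]<\infty$. By (\ref{e:volterra}) and Observation~\ref{o:b},
\[
f_l\le4[g]\,\|x(0)\|_1^p+C2^{-a}\sum_k4^{\min(k,l)-k}f_k ,
\]
where $C$ does not depend on $a$. Multiply by $2^{-l}$ and sum, using $\sum_l2^{-l}4^{\min(k,l)}\le3\cdot2^k$. For large $a$ the last term can be absorbed, leaving
\[
\sum_l2^{-l}f_l\le16[g]\,\|x(0)\|_1^p .
\]
By (\ref{e:spread}), all entries of $Q_{K+1}$ are at least $\frac1{2n}$. Jensen's inequality then gives $\|x\|_p^p\le2V_{K+1}(x)$ for $x\perp\one$. Thus $[F]\le2f_{K+1}\le2^{K+6}[g]\,\|x(0)\|_1^p$, and (\ref{e:claim}) follows.

\subsection{The total cost}

\begin{proof}[Proof of Theorems~\ref{t:all} and~\ref{t:rgg}]
By the Markov property, (\ref{e:claim}) may be applied from any starting time. Its supremum form gives $F(t)\le\Lambda F(s)$ for $s\le t$. Integrating over $s$ and using its $L^1$ form, we get $tF(t)\le\Lambda^2F(0)$. In the same way, $F$ falls by a factor $e$ over every interval of length $e\Lambda^2$. With $T=2e\Lambda^2$ we obtain $F(t)\le e\Lambda e^{-2t/T}F(0)$. Since $1<p\le2$,
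\[
\E\|x(t)\|\le F(t)^{1/p}\le e\Lambda\sqrt n\,e^{-t/T}\|x(0)\| .
\]
Now $\log\Lambda$ is $O(\sqrt{\log n\log\log n})$ in setting (I) and $O(\sqrt{\log n})$ in setting (II). This proves (\ref{e:decay}). By Markov's inequality the protocol succeeds at time $T\ln\frac n{\epsilon\delta}$.

Both walks in a packet start at uniformly distributed sensors, and a retraced leg is as long as the first. So a packet makes at most $\sum_k\pi_k\bar dR(M^k+M^{k+1})\le2M\bar dR$ hops on average. Packets are launched at rate $n$, and the cost is at most $2nM\bar dRT\ln\frac n{\epsilon\delta}$. This gives both cost bounds. The comparison with $\thit$ is (\ref{e:thit}).
\end{proof}

\section{Notes on Correctness}

The gains have infinite variance, and the values can leave the range of the initial data. We check that they nevertheless settle, and that short words suffice to store them.

In state $x$, the expected total length of the jumps per unit time is at most $2\sqrt2\sum_kw_k\|x\|_1\le4\sqrt n\|x\|$. Integrating (\ref{e:decay}) gives
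\begin{equation}\label{e:sup}
\E\sup_{s\ge t}\|x(s)\|\le(1+4\sqrt n\,T)\,ne^{-t/T}\|x(0)\|\le n^2e^{-t/T}\|x(0)\| .
\end{equation}
So $x(t)\to0$ almost surely, and with probability at least $1-\delta$ the norm never exceeds $n^2\|x(0)\|/\delta$.

Suppose next that each amount $z$ is rounded, with error at most $\eta$, before it is added and sent. The sum is still preserved exactly. Each rounding contributes a multiple of $e_j-e_m$, which is then acted on by later updates that are independent of it. By (\ref{e:sup}), the largest deviation from the exact process on $[0,t]$ has expectation at most $2\eta n^3t$. Also, with probability at least $1-\delta$, no level above $\log_2(nt/\delta)$ is drawn by time $t\ge1$. Hence, for data in $[-1,1]$ and additive error $\epsilon$, registers and packets of $O(\log\frac n{\epsilon\delta})$ bits are enough.

\section{Lower Bounds on the number of Transmissions}

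In this section the network is fixed. We first show that varying the lengths of the walks does not help pairwise convex gossip. A similar remark about geographic gossip is made informally in \cite{N1}.

\begin{observation}\label{o:convex}
Consider a blind protocol on an undirected network that applies the pairwise update to the ends of each walk, with $(U,\alpha)$ drawn from a fixed law, independently of the walk, and $0\le\alpha\le1$. Its cost is at least $n\bar d/(3\lambda_*)$, where $\lambda_*$ is the least positive eigenvalue of $L$. On $G(n,r)$ this is $\Omega(n^2/\log n)$.
\end{observation}
\begin{proof}
Let $x(0)$ be an eigenvector for $\lambda_*$. Then $\E x(t)=\exp(-2t\,\E[\alpha(1-e^{-\lambda_*U})])\,x(0)$. The norm never increases, so success implies $\|\E x(t)\|\le\frac12\|x(0)\|$. Hence $2t\lambda_*\E U\ge\ln2$. On $G(n,r)$, the horizontal coordinate is a test function showing that $\lambda_*=O(\bar dr^2)$.
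\end{proof}

Say that $i$ {\it reaches} $j$ by time $t$ if there are sensors $i=v_0,\dots,v_q=j$ and packets at increasing times in $[0,t]$ such that $v_{l-1}\ne v_l$ both take part in the $l$th packet. If we run a blind protocol on two inputs with the same randomness, a sensor that has not been reached from any sensor where the inputs differ holds the same value in both runs.

\begin{theorem}\label{t:lowall}
On every network, a blind protocol that succeeds with $\epsilon\le1/n$ has cost at least $\thit/544$.
\end{theorem}
\begin{proof}
We may assume that $0<\E U<\infty$ and that all visited sensors take part. Let the pair $(a,b)$ attain $H$, and let $\tau$ be the time at which $a$ first reaches $b$. On the inputs $\pm e_a$, accuracy $1/n$ forces $x_b(t)$ to have the sign of the input. So $q:=\p[\tau\le t]\ge1-2\delta\ge\frac12$.

Let $h_v$ be the expected duration to go from $v$ to $b$. Then $0\le h\le H$, and $Lh=\one-ne_b$ as in Lemma~\ref{l:res}. Start $X$ uniformly. The martingale $Z_u=h(X_u)-h(X_0)+\int_0^u(Lh)(X_v)\,dv$ satisfies
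\[
\E Z_u^2=\frac un\sum_{i,j}c_{ij}(h_i-h_j)^2=\frac{2u}n\langle h,Lh\rangle\le2uH .
\]
The variable $Y=\int_0^u|Lh|(X_v)\,dv$ has mean at most $2u$. The oscillation (maximum minus minimum) of $h$ along the walk is at most $2\sup_{v\le u}|Z_v|+\min(H,Y)$. By Doob's inequality its mean square is at most $32\,\E Z_u^2+2H\,\E Y\le68uH$. Let $\rho_A$ be the rate of packets whose set of visited sensors is $A$. We have shown that
\begin{equation}\label{e:osc}
\sum_A\rho_A(\osc_Ah)^2\le68\,nH\,\E U .
\end{equation}

The rest is a version for sets of the flow argument of \cite{LPP}. For $A$ with $\rho_A>0$, let $s_A$ be the first time that $A$ contains a sensor reached from $a$. Let $\xi_A$ be the wait from $s_A$ until the next packet with set $A$. By the strong Markov property, $\xi_A$ is exponential with rate $\rho_A$. Trace back from $b$, each time following the packet by which the current set was first reached. This gives a chain of distinct sets joining $b$ to $a$, in which consecutive sets intersect and the $\xi_A$ sum to $\tau$.

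Let $E_A$ be the event that $\tau\le t$ and $A$ is in the chain, and put $\varphi_A=\p[E_A]$. Then $qH\le\sum_A\varphi_A\osc_Ah$, while
\[
qt\ge\sum_A\E[\xi_A;E_A]\ge\sum_A\int_0^\infty(\varphi_A-\rho_Au)_+\,du=\sum_A\frac{\varphi_A^2}{2\rho_A}.
\]
By Cauchy--Schwarz and (\ref{e:osc}), $q^2H^2\le136\,qt\,nH\,\E U$. The cost is therefore at least $\bar dH/272$, and (\ref{e:thit}) completes the proof.
\end{proof}

On $G(n,r)$ a single walk of length $\tilde O(n)$ visits every sensor, so no superpolylogarithmic factor can be forced if all relays take part. With boundedly many stops the factor in Theorem~\ref{t:rgg} is unavoidable.

\begin{theorem}\label{t:lowrgg}
There is $c>0$ such that, w.h.p., every successful blind protocol with $s$ stops on $G(n,r)$ has cost at least $s^{-2}n\exp(c\sqrt{\log n})$.
\end{theorem}
\begin{proof}
Suppose that the cost at time $t$ is smaller. Then $s^2t\,\E U\le\exp(c\sqrt{\log n})$. Let $D(i,j)$ denote graph distance. Every stop is uniformly distributed, so by Lemma~\ref{l:heat} the expected number of packets in $[0,t]$ with both $i$ and $j\ne i$ among their stops is at most
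\begin{equation}\label{e:W}
W/D(i,j)^4,\qquad\text{where } W=C(\log n)^5\exp(c\sqrt{\log n}).
\end{equation}
A ball of radius $z\ge1$ has at most $\Gamma z^2$ sensors, where $\Gamma=C\log n$. Hence, for $z\ge1$,
\begin{equation}\label{e:sum}
\sum_j\min\big(1,z^4/D(i,j)^4\big)\le\int_0^1\Gamma z^2u^{-1/2}\,du=2\Gamma z^2 .
\end{equation}

Let $h_0$ be the power of two in $[12\Gamma W,24\Gamma W)$. By (\ref{e:W}) and (\ref{e:sum}), the expected number of time-ordered chains of $h_0$ packets ending at a given sensor is at most $(2\Gamma W)^{h_0}/h_0!\le2^{-h_0}=o(1)$. It remains to control shorter chains, for which we ignore the order in time.

Call a set {\it open} if it is the set of stops of some packet in $[0,t]$. Different sets are open independently. Let $\dist(i,j)$ be the least number of open sets in a chain from $i$ to $j$, and put $f(h)=\max_i\sum_j\p[\dist(i,j)\le h]$. Let $h\ge1$ be an integer and suppose that $1\le\dist(i,j)\le h$. A shortest chain uses distinct sets, and one of its steps $(u,v)$ has $D(u,v)\ge D(i,j)/h$. If this is step $l+1$, then the events
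\[
\{\dist(i,u)\le l\},\qquad\{\text{an open set contains }u,v\},\qquad\{\dist(v,j)\le h-1-l\}
\]
occur disjointly. By the van den Berg--Kesten inequality \cite{BK}, the probability that increasing events occur disjointly is at most the product of their probabilities. Summing over $l,u,v$ gives
\begin{equation}\label{e:two}
\p[\dist(i,j)\le h]\le Wh^5f(h)f(h/2)/D(i,j)^4 .
\end{equation}
As in \cite{CD}, this bound can be fed back into itself. Summing over $j$ with (\ref{e:sum}) gives $f(h)\le2\Gamma\sqrt{Wh^5f(h)f(h/2)}$. So for $h\le h_0$,
\[
f(h)\le4\Gamma^2Wh^5f(h/2)\le h_0^7f(h/2).
\]
Since $f(1/2)=1$, we get $f(h_0)\le h_0^{7(1+\log_2h_0)}$. If $c$ is small, this quantity and $Wh_0^5$ are both at most $n^{1/4}$.

The left and right thirds of the square each hold at least $0.3n$ sensors w.h.p., and $D\ge1/(3r)$ between them. By (\ref{e:two}) and the bound on long chains, a given sensor on the right is reached from some sensor on the left with probability at most $n\cdot n^{3/4}(3r)^4+o(1)=o(1)$. So with probability $1-o(1)$, at least $n/4$ sensors on the right are not reached from the left.

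Take the two inputs equal to $\pm1$ on the left third and $0$ elsewhere. Their means differ by at least $0.6$, and each has initial error at most $\sqrt n/2$. The unreached sensors hold the same values in both runs, so one of the runs has error at least $0.15\sqrt n>\epsilon\sqrt n/2$. The two failure probabilities thus sum to at least $1-o(1)>2\delta$, a contradiction.
\end{proof}

\section{Concluding Remarks}

Large affine updates need neither positions nor supervision. For $n^{-O(1)}\le\epsilon,\delta\le\frac14$ and any fixed $s\ge3$, the least cost of a blind protocol with $s$ stops on $G(n,r)$ is
\[
n\exp\big(\Theta(\sqrt{\log n})\big).
\]
A linear rule with one register attains this, although the lower bound only accounts for the need to carry some information across the square.

\section{Future Directions}

For general networks, and for the pairwise variant on $G(n,r)$, our exponent has an extra factor $\sqrt{\log\log n}$. We do not know whether it is needed. It is also open whether a rule of this kind can do without the estimate $R$, and how much delay in the delivery of packets it tolerates.

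\appendix
\section{Appendix}

\subsection{General networks}

\begin{lemma}\label{l:res}
On any network, $|Q^{(\lambda)}(i,j)-1/n|\le\lambda H/n$.
\end{lemma}
\begin{proof}
Let $h_i$ be the expected duration to go from $i$ to $j$. Then $(Lh)_i=1$ for $i\ne j$. By balance the entries of $Lh$ sum to zero, so $Lh=\one-ne_j$. Multiply by $Q=Q^{(\lambda)}$ and use $QL=\lambda(I-Q)$. This gives $1-nQ(i,j)=\lambda(h_i-(Qh)_i)$, and $0\le h\le H$.
\end{proof}

\begin{lemma}\label{l:moment}
If $1<p\le2$ and $\sum_ka_k<\infty$, then $\E\sup_{s\le t}\|x(s)\|_p^p<\infty$ and (\ref{e:volterra}) holds.
\end{lemma}
\begin{proof}
An update multiplies $\|x\|_p$ by at most $1+4\alpha_k$. These factors are independent with finite $p$th moment, and their number is Poisson. This gives the first assertion, and the integrability needed below.

We argue as in the inequality of von Bahr and Esseen \cite{vBE}. The function $\psi(y)=\operatorname{sgn}(y)|y|^{p-1}$ satisfies $|\psi(y+z)-\psi(y)|\le2|z|^{p-1}$. Integrating,
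\[
|y+z|^p\le|y|^p+p\psi(y)z+2|z|^p .
\]
Fix $t$ and apply Dynkin's formula to $\|\Phi S(s,t)x(s)\|_p^p$ for $0\le s\le t$, using this inequality on each coordinate at each jump. The drift of $x$ is $-Bx$ and $\partial_sS(s,t)=S(s,t)B$, so the linear terms cancel the derivative in $s$. What remains at time $s$ is at most
\[
2\sum_k\pi_k\alpha_k^p\sum_{i,j}Q_k(i,j)|x_i-x_j|^p\,\E_m\|\Phi S(s,t)(e_j-e_m)\|_p^p\le2\sum_ka_kb_k^\Phi(s,t)V_k(x).
\]
Take expectations and integrate over $s$.
\end{proof}

The next lemma bounds a gradient by an entropy, a device used for example in \cite{BDKY}.

\begin{lemma}\label{l:entropy}
On an undirected network, $u=Q^{(\lambda)}e_v$ satisfies
\[
\sum_{i,j}Q^{(\lambda')}(i,j)|u_i-u_j|\le\sqrt{2(\lambda/\lambda')\ln n}.
\]
\end{lemma}
\begin{proof}
The vector $u$ is a positive probability vector. Factor $u_i-u_j$ as a difference of squares. By Cauchy--Schwarz, the square of the left side is at most
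\[
8\langle\sqrt u,(I-Q^{(\lambda')})\sqrt u\rangle\le(8/\lambda')\langle\sqrt u,L\sqrt u\rangle .
\]
Since $4(\sqrt y-\sqrt z)^2\le(y-z)(\ln y-\ln z)$, we have
$4\langle\sqrt u,L\sqrt u\rangle\le\langle\ln u,Lu\rangle=\lambda\langle\ln u,e_v-u\rangle\le\lambda\ln n$.
\end{proof}

\subsection{Geometric random graphs}\label{a:geo}

Cut the square into $\ell\times\ell$ equal cells, where $\ell=\lceil\sqrt5/r\rceil$, and put $\nu=n/\ell^2=\Theta(\log n)$. By the Chernoff bound, w.h.p.\ every cell holds between $\nu/2$ and $2\nu$ sensors. We assume this from now on.

Let $\rho(i,j)$ be the $\ell_\infty$ distance between the indices of the cells of $i$ and $j$. Sensors in the same cell, or in cells sharing a side, are adjacent, and adjacent sensors have $\rho\le3$. Hence degrees are $\Theta(\nu)$, and the graph distance satisfies $\rho/3\le D\le2\rho+1$. In particular $D^2\le Cn$, and a ball of radius $z\ge1$ has at most $C\nu z^2$ sensors.

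Consider a rectangle of cells with aspect ratio at most $2$. Choosing one sensor per cell gives a grid, to which every other sensor of the rectangle is adjacent. So effective resistances within the rectangle are $O(\log n)$, as they are in the grid. The commute time in hops is twice the number of edges times the effective resistance \cite{CRRST}. Thus $\thit=O(n\nu^2)$, and $H=O(n\nu)$ by (\ref{e:thit}).

\begin{lemma}\label{l:heat}
For $i\ne j$ and $u\ge0$, $e^{-uL}(i,j)\le C\nu^5u/D(i,j)^4$. For $\lambda\le1$ and every $j$, $\sum_mQ^{(\lambda)}(j,m)(1+\rho(j,m))^2\le C\nu^2/\lambda$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the maximum degree and $P=I-L/(2\Delta)$. This matrix is symmetric, stochastic and positive semidefinite, and $X$ takes steps of $P$ at rate $2\Delta$. Write $D=D(i,j)$ and let $q\ge1$. The Carne--Varopoulos bound \cite{Carne} states that $P^q(i,j)\le2\exp(-D^2/2q)$. So $P^q(i,j)\le2n^{-4}$ if $D^2\ge8q\ln n$.

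Comparing eigenvalues gives $P^q\preceq Q^{(2\Delta/q)}$. By Lemma~\ref{l:res},
\[
P^q(i,j)\le\max_vP^q(v,v)\le1/n+C\nu^2/q .
\]
If $D^2<8q\ln n$, this is at most $C\nu^4q/D^4$, because $D^2\le Cn$. So $P^q(i,j)\le C\nu^4q/D^4$ for all $q\ge0$. Averaging over a Poisson $q$ of mean $2\Delta u$ gives the first claim.

The bound $2n^{-4}$ also shows that the mean of $D^2$ after $q$ steps is at most $8q\ln n+1$. The number of steps in $Walk(\lambda)$, viewed as a walk of $P$, has mean $2\Delta/\lambda$. This gives the second claim.
\end{proof}

\begin{lemma}\label{l:holder}
For $\lambda\le\lambda'\le1$ and every $j$,
\[
\sum_mQ^{(\lambda')}(j,m)\,\|Q^{(\lambda)}(e_j-e_m)\|_1\le C\nu^2(\lambda/\lambda')^c .
\]
\end{lemma}
\begin{proof}
We use Widman's hole-filling method \cite{Widman}. Let $\|f\|_\infty\le1$ and $u=Q^{(\lambda)}f$, so that $|u|\le1$ and $|Lu|\le2\lambda$. For a set $A$, let $\En(A)$ be the sum of $(\nabla u)^2$ over edges inside $A$, where $\nabla$ is the difference across an edge. Let $u_A$ be the mean of $u$ on $A$. For integers $z\ge16$ put $\square_z=\{v:\rho(j,v)\le z\}$.

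{\it Step 1.} For $z\le\ell/10$, the annulus $A=\square_{2z}\setminus\square_z$ satisfies
\begin{equation}\label{e:poinc}
\sum_{v\in A}(u_v-u_A)^2\le Cz^2\En(A)/\nu .
\end{equation}
First consider a rectangle of cells with sides $O(z)$. The sum of squared deviations within a cell is at most $C/\nu$ times the energy of the cell. The squared difference of the means of two cells sharing a side is at most $C/\nu^2$ times the energy between them. So the inequality for the rectangle follows from the Poincar\'e inequality of the grid.

The annulus is the union of at most four overlapping rectangular strips, some of them cut by the boundary. Since $z\le\ell/10$, we may assume by symmetry that the top and right strips have full thickness $z$. A fixed fraction of each of the left and right strips then lies in the top strip, and a fixed fraction of the bottom strip lies in the right strip. If a fixed fraction of $A'$ lies in $A''$, then
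\[
|A'|(u_{A'}-u_{A''})^2\le C\sum_{v\in A'}(u_v-u_{A'})^2+C\sum_{v\in A''}(u_v-u_{A''})^2 .
\]
No strip is more than a constant times larger than the right one. Comparing each strip's mean with that of the top strip proves (\ref{e:poinc}).

{\it Step 2.} For the same $z$, let $\zeta$ equal $1$ where $\rho(j,\cdot)\le z+3$, equal $0$ where $\rho(j,\cdot)\ge2z-3$, and be linear in $\rho(j,\cdot)$ between. Then $|\nabla\zeta|\le C/z$, and $\nabla\zeta$ vanishes except on edges inside $A$. Put $y=u-u_A$. With bars denoting the average over the two ends of an edge,
\[
\langle\zeta y,Lu\rangle=\sum_{\text{edges}}\big(\bar\zeta(\nabla u)^2+\bar y\,\nabla\zeta\,\nabla u\big).
\]
The left side is at most $C\lambda\nu z^2$. Degrees are $O(\nu)$, so Cauchy--Schwarz and (\ref{e:poinc}) give $\En(\square_z)\le C\En(A)+C\lambda\nu z^2$. Since $\En(A)\le\En(\square_{2z})-\En(\square_z)$, there is a constant $\sigma\in(0,\frac12]$ with
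\begin{equation}\label{e:hole}
\En(\square_z)\le4^{-\sigma}\En(\square_{2z})+C\lambda\nu z^2 .
\end{equation}

{\it Step 3.} Let $z\ge16$ satisfy $\lambda z^2\le1$. Let $z_1$ be the first of $z,2z,4z,\dots$ with $z_1>\ell/10$ or $\lambda z_1^2>\frac14$. Then $\lambda z_1^2\le1$. We claim that $\En(\square_{z_1})\le C\nu^2\lambda z_1^2$. If $z_1>\ell/10$, this holds because the total energy is $\langle u,Lu\rangle\le2\lambda\nu\ell^2$. Otherwise take a linear cutoff $\zeta$ equal to $1$ on $\square_{z_1}$ and $0$ outside $\square_{2z_1}$. Then
\[
\sum_{\text{edges}}(\nabla(\zeta u))^2=\langle\zeta^2u,Lu\rangle+\sum_{\text{edges }vw}u_vu_w(\nabla\zeta)^2\le C\nu^2,
\]
which gives the claim since $\lambda z_1^2>\frac14$. Iterating (\ref{e:hole}),
\[
\En(\square_z)\le C\nu^2(z/z_1)^{2\sigma}\lambda z_1^2\le C\nu^2(\lambda z^2)^\sigma .
\]

{\it Step 4.} Given $m$, take $z=\max(16,\rho(j,m))$. Resistances within $\square_z$ are $O(\nu)$, so Step 3 gives $(u_j-u_m)^2\le C\nu^3(\lambda z^2)^\sigma$. If $\lambda z^2>1$ this bound is trivial. Taking the supremum over $f$ and using the symmetry of $Q^{(\lambda)}$,
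\[
\|Q^{(\lambda)}(e_j-e_m)\|_1\le C\nu^{3/2}\big(\lambda(1+\rho(j,m))^2\big)^{\sigma/2}.
\]
Average over $m$, using Jensen's inequality and Lemma~\ref{l:heat}. This proves the lemma with $c=\sigma/2$.
\end{proof}

\end{document}
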